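\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{A lower bound, for all ranks, on the fluctuations of eigenvalues of a polynomial on Haar unitary and finite rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a polynomial on a Haar unitary of size $N$ cut by fixed finite rank matrices either coincide with their limits or approach them at rates $N^{-\kappa/2}$. We prove that $\kappa\le D^2$ if the polynomial can be written with $D$ occurrences of the indeterminates, whatever the matrices, their rank and the multiplicities. No linear bound holds: we construct Hermitian models with simple limiting eigenvalues and $\kappa\ge cD\log D/\log\log D$. For polynomials of degree $d$ on $A$ and $UBU^*$, with multiple eigenvalues allowed, the largest exponent is $2^{\Theta(d)}$. Finally, the largest exponent that a given self-adjoint polynomial on several Hermitian matrices attains at a simple nonzero eigenvalue is not computable.
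\end{abstract}

\section{Introduction}

An outlier of a large random matrix usually fluctuates on the scale $N^{-1/2}$. This is the case above the BBP transition \cite{BBP}, and for Hermitian polynomials on a Wigner matrix and a spiked diagonal matrix \cite{Cap}. Algebraic structure in the deterministic matrices can change the scale. Benaych-Georges and Rochet \cite{BR} and Rajagopalan \cite{Raj} showed that a Jordan block of size $p$ leads to the rate $N^{-1/(2p)}$. Thus a single polynomial, the sum of two matrices, exhibits arbitrarily slow rates as the rank of the perturbation varies. The subject of this paper is whether a single polynomial can exhibit arbitrarily fast rates.

The question arises from the work of Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS}. Continuing \cite{CHS,CLS}, they studied the $N\times N$ matrix
\begin{equation}\label{eq:model}
X_N=P(A_1U^*,\dots,A_kU^*,UB_1,\dots,UB_\ell).
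\end{equation}
Here $P(x_1,\dots,x_k,y_1,\dots,y_\ell)$ is a noncommutative polynomial with $P(0)=0$, and $U$ is a Haar unitary. The matrices $A_i,B_j$ vanish outside their upper left $r\times r$ corners $\hA_i,\hB_j$, which do not depend on $N$. Apart from $N-2r$ zeros, $X_N$ has $2r$ \emph{nontrivial} eigenvalues, and these have deterministic limits. When the limits are distinct, \cite[Theorem 1.2]{CFHLS} states that each nontrivial eigenvalue is either constant or fluctuates on a scale $N^{-\kappa/2}$. The integer $\kappa$ is the degree of the first term of a perturbation series that does not cancel. All the examples in \cite{CFHLS}, including those with multiple eigenvalues, have $\kappa\in\{1,2\}$. Counting degrees in the characteristic polynomial gives $\kappa\le 2r\deg P$. To our knowledge, no bound independent of $r$ was known, even for simple eigenvalues.

We need two definitions. Let $\mu$ be a limit of multiplicity $m$, and let $\rho_1^{(N)}\le\dots\le\rho_m^{(N)}$ be the $m$ smallest distances from $\mu$ to the nontrivial eigenvalues. By Lemma \ref{lem:newton} below, for each $j$ either $\rho_j^{(N)}=0$ a.s.\ for all $N\ge2r$, or there is a rational number $\kappa>0$ such that
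\[
N^{\kappa/2}\rho_j^{(N)}\ \text{ converges in law to a random variable with values in }(0,\infty).
\]
We call these numbers $\kappa$ the \emph{exponents} at $\mu$. For simple limits they are the finite exponents of \cite{CFHLS}.

A \emph{formula} for $P$ is an expression built from indeterminates and scalars by sums and products, with powers written out. Its \emph{length} is $D=D_x+D_y$, where $D_x$ counts the occurrences of $x_1,\dots,x_k$ and $D_y$ those of $y_1,\dots,y_\ell$. For example, $(x_1+y_1)(1+x_2y_1)$ has length $4$.

\begin{Thm}\label{thm:bound}
Suppose that $P$ has a formula of length $D=D_x+D_y$. Then, for every $r$ and all $\hA_i,\hB_j\in M_r(\C)$, every exponent of \eqref{eq:model} satisfies
\[
\kappa\le D_x^2+D_y^2\le D^2 .
\]
In particular, for every $\varepsilon>0$, with probability tending to one each nontrivial eigenvalue either equals its limit or lies at distance at least $N^{-D^2/2-\varepsilon}$ from it.
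\end{Thm}

Neither simplicity nor self-adjointness is assumed. For the algorithm of \cite[Section 3.1]{CFHLS}, the theorem provides a stopping rule that is the same for all ranks: if the terms of degrees $1,\dots,D^2$ in the perturbation series cancel, then so do all the later ones.

Here is the idea of the proof. The nontrivial eigenvalues are functions of the $r\times r$ corner of $U$, and an exponent is read off from the degree of a homogeneous rational function of this corner. A short formula restricts this function in two ways. It has low degree along lines of rank one, and its gradient is a matrix of low rank. After a degeneration, the first property bounds the contribution of each row of the corner to the degree, and the second bounds the number of rows that contribute.

One might expect each occurrence of $U$ to account for a bounded number of factors $N^{-1/2}$, so that $\kappa=O(D)$. This fails even under the hypothesis of \cite[Theorem 1.2]{CFHLS}. We call a model \emph{Hermitian} if $X_N=X_N^*$ for every unitary $U$.

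\begin{Thm}\label{thm:superlinear}
There is a constant $c>0$ such that, for every sufficiently large $D$, there is a Hermitian model \eqref{eq:model} (with $k,\ell,r$ depending on $D$) that has a formula of length at most $D$, has $2r$ distinct limiting eigenvalues, and has an exponent
\[
\kappa\ge c\,\frac{D\log D}{\log\log D}.
\]
\end{Thm}

We do not know where the optimal bound lies between $D\log D/\log\log D$ and $D^2$.

Let $E=\diag(1_r,0)\in M_N(\C)$. Since
\begin{equation}\label{eq:embed}
A=(AU^*)(UE)\qquad\text{and}\qquad UBU^*=(UB)(EU^*),
\end{equation}
the model $Q(A,UBU^*)$ is a special case of \eqref{eq:model}. Its exponent is generically $2$ by \cite[Theorem 1.3]{CFHLS}. In terms of the degree of $Q$, Theorem \ref{thm:bound} gives an exponential bound, and exponential growth does occur.

\begin{Thm}\label{thm:degree}
Let $\kappa(d)$ be the supremum of the exponents of $Q(A,UBU^*)$ over all polynomials $Q$ of degree at most $d$ with $Q(0)=0$, all $r$, and all $\hA,\hB\in M_r(\C)$. Then
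\[
2^{d/6-1}\le\kappa(d)\le 2^{2d+3},\qquad d\ge13 .
\]
The lower bound is obtained at a multiple eigenvalue of a Hermitian model in which $\hA$ is diagonal with entries in $\{-1,1,2\}$ and $\hB=1_r$.
\end{Thm}

The exponents of a Hermitian model are integers (Remark \ref{rem:integer}), so Theorem \ref{thm:bound} leaves finitely many candidates for a given polynomial. Our last result says that one cannot decide which of them occur at simple eigenvalues.

\begin{Thm}\label{thm:undecidable}
No algorithm solves the following problem. The input is an integer $k$ and a self-adjoint polynomial $Q$ in $k+2$ self-adjoint indeterminates, with Gaussian integer coefficients and $Q(0)=0$. The question is whether there are $r$ and Hermitian $\hA_0,\dots,\hA_k,\hB\in M_r(\C)$ such that $Q(A_0,\dots,A_k,UBU^*)$ has an exponent larger than $4$ at a simple nonzero limiting eigenvalue.
\end{Thm}

\begin{Rem}
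Several ingredients come from elsewhere. The reduction to a matrix of size $2r$ is that of \cite{CFHLS}. Newton polygons are a classical tool for perturbed eigenvalues \cite{MBO}; see \cite{UB} for a recent treatment of the symmetric case by Schur complements. These methods compute the exponents of one given matrix family. Degenerations of polynomials on matrices to highest weight vectors are used in algebraic complexity, for instance in \cite{AF}, and differentiation is used in \cite{OYM} to bound from below the number of calls to an unknown unitary. The closest algebraic result that we know is due to Boudi and Mathieu \cite{BM}; see Remark \ref{rem:elementary}.
\end{Rem}

Section 2 collects the tools, including the degree bound on which the paper rests. Theorem \ref{thm:bound} is proved in Section 3. Section 4 contains the constructions for Theorems \ref{thm:superlinear}--\ref{thm:undecidable}.

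\section{Technical tools}

Let $\hU$ be the upper left $r\times r$ corner of $U$, and let $G$ be an $r\times r$ matrix of independent standard complex Gaussians. For $Z,W\in M_r(\C)$, let $H(Z,W)\in M_{2r}(\C)$ be the value of $P$ at
\begin{equation}\label{eq:letters}
x_i=\begin{pmatrix}\hA_iW&\hA_i\\0&0\end{pmatrix},\qquad
y_j=\begin{pmatrix}0&0\\ \hB_j&\hB_jZ\end{pmatrix}.
\end{equation}

\begin{Lem}[{\cite[Lemma 2.1 and Section 3.1]{CFHLS}}]\label{lem:reduction}
For $N\ge2r$, the matrix $\hU$ has a density that is positive on the open unit ball of the operator norm, and the nontrivial eigenvalues of $X_N$ are a.s.\ those of $H(\hU,\hU^*)$. Their limits are the eigenvalues of $H(0,0)$. Moreover, $\sqrt N\,\hU\to G$ in law.
\end{Lem}

If $f(Z,W)$ is a nonzero polynomial, then $f(Z,Z^*)$ is a nonzero polynomial in the real and imaginary parts of the entries of $Z$. Hence $f(G,G^*)\ne0$ and $f(\hU,\hU^*)\ne0$ a.s. We use this without further mention. The \emph{order} of a nonzero power series $f$ is the degree of its lowest nonzero homogeneous part, which we denote by $f^\circ$. The order of $0$ is $\infty$.

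Fix an eigenvalue $\mu$ of $H(0,0)$ of algebraic multiplicity $m$, and write
\[
\det\bigl(\lambda+\mu-H(Z,W)\bigr)=\sum_{j=0}^{2r}c_j(Z,W)\lambda^j .
\]
Let $\nu_j$ be the order of $c_j$. Then $\nu_m=0$, and $\nu_j>0$ for $j<m$. Let $j_0$ be the least $j$ with $c_j\ne0$. The \emph{Newton polygon} is the lower convex hull of the points $(j,\nu_j)$ with $j_0\le j\le m$ and $\nu_j<\infty$.

\begin{Lem}\label{lem:newton}
For $j\le j_0$ and $N\ge 2r$ we have $\rho_j^{(N)}=0$ a.s. If the Newton polygon has an edge from $(a,\nu_a)$ to $(b,\nu_b)$ with $a<b$, and
\begin{equation}\label{eq:slope}
\kappa=\frac{\nu_a-\nu_b}{b-a},
\end{equation}
then for $a<j\le b$ the variable $N^{\kappa/2}\rho_j^{(N)}$ converges in law to a $(0,\infty)$-valued random variable. Thus the exponents at $\mu$ are exactly the numbers \eqref{eq:slope}.
\end{Lem}

\begin{proof}
The first assertion holds because $\lambda^{j_0}$ divides the determinant. For the second, note that $\kappa>0$, and put $\omega=\nu_a+\kappa a$. Then $\nu_j+\kappa j\ge\omega$ for all $0\le j\le 2r$, with strict inequality for $j\notin[a,b]$. Therefore, as $t\downarrow0$, the polynomial
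\begin{equation}\label{eq:Ft}
F_t(Z,W,\tau):=t^{-\omega}\det\bigl(t^\kappa\tau+\mu-H(tZ,tW)\bigr)
\end{equation}
converges coefficientwise to
\begin{equation}\label{eq:F0}
F_0(Z,W,\tau):=\sum_{j:\ \nu_j+\kappa j=\omega}c_j^\circ(Z,W)\tau^j=c_a^\circ\tau^a+\dots+c_b^\circ\tau^b .
\end{equation}
By the Skorohod representation we may assume that $\sqrt N\,\hU\to G$ a.s. Take $t=N^{-1/2}$. The roots of $F_t(\sqrt N\,\hU,\sqrt N\,\hU^*,\cdot)$ are the nontrivial eigenvalues, centered at $\mu$ and multiplied by $N^{\kappa/2}$. Since $c_a^\circ c_b^\circ$ is a.s.\ nonzero at $(G,G^*)$, Hurwitz's theorem shows that $a$ of these roots tend to $0$, that $b-a$ of them tend to the nonzero roots of $F_0(G,G^*,\cdot)$, and that the others tend to infinity.
\end{proof}

\begin{Rem}\label{rem:integer}
For a Hermitian model, $H(Z,Z^*)$ has real spectrum for small $Z$. So the roots of $F_0(Z,Z^*,\cdot)$ are real wherever $c_a^\circ c_b^\circ\ne0$. Since $F_0(-Z,-W,e^{\mathrm i\pi\kappa}\tau)=e^{\mathrm i\pi\omega}F_0(Z,W,\tau)$, the number $e^{\mathrm i\pi\kappa}$ is real, and $\kappa$ is an integer.
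\end{Rem}

We now introduce two measures of how a function depends on a matrix. For a polynomial $f(Z,W)$, let $\delta_Z(f)$ be the largest degree of $s\mapsto f(Z+sY,W)$, over all $Z,W$ and all $Y$ of rank at most one. For a holomorphic function $f$, let $\nabla_Zf$ be the $r\times r$ matrix defined by
\[
\frac{d}{ds}f(Z+sY,W)\Big|_{s=0}=\Tr(Y\,\nabla_Zf),\qquad Y\in M_r(\C).
\]
We define $\delta_W$ and $\nabla_W$ in the same way. The point of the next statement is that $r$ does not appear in its conclusion.

\begin{Prop}\label{prop:degree}
Let $f,g$ be nonzero homogeneous polynomials on $M_r(\C)\times M_r(\C)$. Suppose that $\delta_Z(f),\delta_Z(g)\le d_1$, that $\delta_W(f),\delta_W(g)\le d_2$, and that at every point
\[
\rank(g\nabla_Zf-f\nabla_Zg)\le n_1,\qquad \rank(g\nabla_Wf-f\nabla_Wg)\le n_2 .
\]
Then $|\deg f-\deg g|\le n_1d_1+n_2d_2$.
\end{Prop}

\begin{proof}
Fix the two degrees, and let $\mathcal X$ be the set of all pairs $([f],[g])$ that satisfy the hypotheses, in the product of the two projective spaces of forms. The conditions on $\delta_Z$ and $\delta_W$ are linear. The rank conditions say that certain minors vanish identically, and these are bihomogeneous equations in $(f,g)$. So $\mathcal X$ is Zariski closed, and it is nonempty by assumption.

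The group of pairs $(S,S')$ of invertible upper triangular matrices acts on forms through $(Z,W)\mapsto(SZ,S'W)$. This action preserves $\mathcal X$. Indeed, it maps directions of rank one to directions of rank one, and the $Z$-gradient of $f(SZ,S'W)$ is $(\nabla_Zf)(SZ,S'W)\,S$, and similarly for $W$. Borel's fixed point theorem \cite[Theorem 10.4]{Bor} states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. We may therefore assume that $([f],[g])$ is fixed. The characters of the group are monomials in the diagonal entries, so
\begin{equation}\label{eq:character}
f(SZ,S'W)=\prod_{i=1}^r S_{ii}^{\alpha_i}(S'_{ii})^{\alpha'_i}\,f(Z,W)
\end{equation}
for some integers $\alpha_i,\alpha_i'$. The same holds for $g$ with integers $\beta_i,\beta'_i$. Taking $S=S'$ scalar gives
\begin{equation}\label{eq:sum}
\deg f-\deg g=\sum_{i=1}^r(\alpha_i-\beta_i)+\sum_{i=1}^r(\alpha_i'-\beta_i').
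\end{equation}
Rescaling the $i$-th row of $Z$ moves $Z$ in a direction of rank at most one. Hence $0\le\alpha_i,\beta_i\le d_1$, and so $|\alpha_i-\beta_i|\le d_1$.

Choose a point at which $fg\ne0$, and put $M=f^{-1}\nabla_Zf-g^{-1}\nabla_Zg$. Then $\rank M\le n_1$. Differentiate \eqref{eq:character} and its analogue for $g$ at $S=S'=1$, moving $S$ in the direction of a matrix unit $E_{ij}$ with $i\le j$. This gives
\[
(ZM)_{ji}=\Tr(E_{ij}ZM)=\begin{cases}\alpha_i-\beta_i,&i=j,\\0,&i<j.\end{cases}
\]
Thus $ZM$ is a triangular matrix of rank at most $n_1$, and so at most $n_1$ of its diagonal entries $\alpha_i-\beta_i$ are nonzero. The first sum in \eqref{eq:sum} therefore has modulus at most $n_1d_1$. In the same way, the second has modulus at most $n_2d_2$.
\end{proof}

\section{Arbitrary rank and multiplicities: a general bound}

Fix a formula for $P$, a limiting eigenvalue $\mu$, and an edge of the Newton polygon as in Lemma \ref{lem:newton}. We verify the hypotheses of Proposition \ref{prop:degree} for the pair $(c_a^\circ,c_b^\circ)$. In both lemmas we treat $Z$; the argument for $W$ is identical.

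\subsection{The degree along lines of rank one}

\begin{Lem}\label{lem:line}
If $c_j\neq0$, then $\delta_Z(c_j^\circ)\le D_y$ and $\delta_W(c_j^\circ)\le D_x$.
\end{Lem}

\begin{proof}
For a square matrix $M$ over $\C[s]$, let $\delta(M)$ be the largest degree of its minors of all sizes, the empty minor being $1$. This is the classical McMillan degree. By the Cauchy--Binet and Laplace expansions, every minor of $MM'$ or of $M+M'$ is a signed sum of products of a minor of $M$ and a minor of $M'$. Hence
\[
\delta(MM')\le\delta(M)+\delta(M'),\qquad\delta(M+M')\le\delta(M)+\delta(M').
\]
Replace $Z$ by $Z+sY$ with $\rank Y\le1$. In \eqref{eq:letters}, the matrix $x_i$ is constant, and $y_j$ is a constant plus $s$ times a matrix of rank at most one. So $\delta(x_i)=0$ and $\delta(y_j)\le1$. By induction on the formula, $\det(\lambda+\mu-H(Z+sY,W))$ has degree at most $D_y$ in $s$ for every $\lambda$. Therefore $\delta_Z(c_j)\le D_y$.

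It follows that $c_j(tZ+stY,tW)$ has degree at most $D_y$ in $s$ for every $t$. Its coefficient of $t^{\nu_j}$ is $c_j^\circ(Z+sY,W)$, which proves the claim.
\end{proof}

\subsection{The rank of the gradient}

\begin{Lem}\label{lem:gradient}
Let $h=c_a^\circ/c_b^\circ$. At every point where $c_a^\circ c_b^\circ\ne0$,
\[
\rank\nabla_Zh\le(b-a)D_y,\qquad\rank\nabla_Wh\le(b-a)D_x .
\]
\end{Lem}

\begin{proof}
Fix such a point. Choose an annulus $\mathcal A=\{\varepsilon<|\tau|<1/\varepsilon\}$ containing the $b-a$ nonzero roots of \eqref{eq:F0} at this point. By Rouch\'e's theorem, there are a bounded neighborhood $O$ of the point and $t_0>0$ with the following property. For $(Z,W)\in O$ and $0\le t\le t_0$, the polynomial $F_t(Z,W,\cdot)$ is uniformly bounded away from zero on $\partial\mathcal A$ and has exactly $b-a$ roots in $\mathcal A$.

Let $h_t(Z,W)$ be the product of these roots. Their power sums are the integrals $\frac1{2\pi\mathrm i}\oint_{\partial\mathcal A}\tau^n\,\partial_\tau F_t/F_t\,d\tau$. Hence $h_t$ is holomorphic on $O$ and converges uniformly to $h_0=(-1)^{b-a}h$ as $t\downarrow0$. The gradients converge as well. Since the rank cannot increase in a limit, it suffices to bound $\rank\nabla_Zh_t$ for fixed $t>0$.

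By \eqref{eq:Ft}, the roots of $F_t$ are the eigenvalues of $K=t^{-\kappa}(H(tZ,tW)-\mu)$. The Riesz projection
\[
\Pi=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal A}(\tau-K)^{-1}\,d\tau
\]
is holomorphic on $O$, commutes with $K$, and has rank $b-a$. The matrix $M=K\Pi+1-\Pi$ is invertible, and $\det M=h_t$. Let a dot denote the derivative with respect to $Z$ in a direction $Y\in M_r(\C)$. Then
\[
\dot h_t/h_t=\Tr\bigl(M^{-1}\dot K\Pi\bigr)+\Tr\bigl(M^{-1}(K-1)\dot\Pi\bigr).
\]
Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=(1-\Pi)\dot\Pi(1-\Pi)=0$. Since $M^{-1}(K-1)$ commutes with $\Pi$, the second trace vanishes.

By the product rule, $\dot K$ is a sum with one term for each occurrence of a letter $y_j$ in the formula. So
\[
\dot K=\sum_{n=1}^{D_y}L_nYR_n,
\]
where the $2r\times r$ matrices $L_n$ and the $r\times2r$ matrices $R_n$ do not depend on $Y$. We conclude that
\[
\nabla_Zh_t=h_t\sum_{n=1}^{D_y}R_n\Pi M^{-1}L_n ,
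\]
and each summand has rank at most $b-a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bound}}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By Lemma \ref{lem:newton}, every exponent has the form \eqref{eq:slope}. Put $f=c_a^\circ$ and $g=c_b^\circ$. Where $fg\ne0$ we have $g\nabla f-f\nabla g=g^2\nabla h$ for both gradients. So the rank bounds of Lemma \ref{lem:gradient} hold for $g\nabla f-f\nabla g$ on a dense set, and hence everywhere. Lemma \ref{lem:line} and Proposition \ref{prop:degree} now yield
\[
(b-a)\kappa=\deg f-\deg g\le(b-a)D_y^2+(b-a)D_x^2 .
\]
This is the asserted bound. The last statement of the theorem follows because the limits in Lemma \ref{lem:newton} are a.s.\ positive.
\end{proof}

\begin{Rem}\label{rem:elementary}
Suppose that $\phi(Z)=\sum_{n=1}^DL_nZR_n$ is nilpotent for every $Z\in M_r(\C)$. Boudi and Mathieu classified such operators for $D=3$, in a more general setting, and deduced that $\phi(Z)^5=0$ \cite[Corollary 4.2]{BM}. Our argument gives $\phi(Z)^{D^2+1}=0$ for every $D$. Indeed, $\det(1-\phi)=1$, so an entry $f$ of $(1-\phi)^{-1}=\sum_j\phi^j$ is, up to sign, a minor of $1-\phi$. Thus $\delta_Z(f)\le D$, and differentiating the inverse gives $\rank\nabla_Zf\le D$. Both properties pass to the highest homogeneous part of $f$, to which Proposition \ref{prop:degree} applies with $g=1$.
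\end{Rem}

\section{Large exponents: examples}

\subsection{Hermitian models with simple eigenvalues}

In this subsection and the next, $Z=(z_{ij})$ is a $q\times q$ matrix variable. A rectangular matrix function of $Z$ has \emph{size} at most $s$ if it can be written with sums and products, using at most $s$ occurrences in total of $Z$ and of constant matrices of any shape.

\begin{Lem}\label{lem:realization}
Let $T(Z)$ be an $n\times n$ matrix, $\bb(Z)$ a column and $\cc(Z)$ a row. Suppose that each has size at most $s$ and vanishes at $Z=0$, and that
\[
h(Z)=\cc\,(1-T)^{-1}\bb
\]
has finite order $\kappa$. Then there is a Hermitian model \eqref{eq:model} with a formula of length at most $18s+47$, whose limiting eigenvalues are $1,2,\dots,2r$, and whose exponent at $n+1$ is $\kappa$.
\end{Lem}

\begin{proof}
Let $\Lambda=\diag(1,\dots,n)$ and
\[
K(Z)=\begin{pmatrix}0&\Lambda(1-T)&\Lambda\bb\\(1-T)^*\Lambda&0&\cc^*\\ \bb^*\Lambda&\cc&0\end{pmatrix}.
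\]
This matrix is Hermitian, and $K(0)$ has the eigenvalues $0,\pm1,\dots,\pm n$. For small $Z$, the Schur complement of the upper left $2n\times2n$ block is $-2\Re h$. Hence
\[
\det K=(-1)^n\,|\det\Lambda(1-T)|^2\,(-2\Re h).
\]
Dividing by the product of the other $2n$ eigenvalues, we find that the eigenvalue near $0$ equals
\begin{equation}\label{eq:small}
-2\,\Re h(Z)\,(1+o(1)),\qquad Z\to0 .
\end{equation}

Choose $r\ge\max(q,2n+1)$ at least as large as all the dimensions in the expressions for $T,\bb,\cc$, and regard all matrices as $N\times N$ by adding zeros. Let $Z$ be the $q\times q$ corner of $U$. Put $\hB=\diag(r+1,\dots,2r)$, $F=(1-E)UB^{1/2}$ and
\[
X_N=\diag\bigl(K(Z)+(n+1)1_{2n+1},\,2n+2,\dots,r,\,0,\dots,0\bigr)+FF^* .
\]
The two summands act on orthogonal subspaces. The nonzero eigenvalues of $FF^*$ are those of $\hB^{1/2}(1-\hU^*\hU)\hB^{1/2}$, which tends to $\hB$. So the limits are $1,\dots,2r$. By \eqref{eq:small}, the deviation of the eigenvalue near $n+1$, multiplied by $N^{\kappa/2}$, converges in law to $-2\Re h^\circ$ evaluated at a Gaussian matrix. This is a.s.\ nonzero, because $h^\circ$ is holomorphic and nonconstant.

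It remains to count letters. The first summand of $X_N$ is a constant plus six terms, each of which is $T$, $\bb$, $\cc$ or an adjoint placed between two constants. It thus involves at most $6s+13$ occurrences of constants, $Z$ and $Z^*$. With $E'=\diag(1_q,0)$, these are written as
\[
C=(CU^*)(UE),\qquad Z=(E'U^*)(UE)(UE'),\qquad Z^*=(E'U^*)(EU^*)(UE'),
\]
using at most three letters each. Finally, $F=UB^{1/2}-(EU^*)(UE)(UB^{1/2})$ and its adjoint use four letters each. The total is at most $3(6s+13)+8$.
\end{proof}

\begin{Exam}
Let $q=1$, let $f_1,\dots,f_n$ be the standard basis of $\C^n$, and take $T=\sum_{a<n}f_{a+1}zf_a^*$, $\bb=f_1z$ and $\cc=zf_n^*$. Then $h=z^{n+1}$. The resulting polynomial $P$ has length $O(n)$, and its degree is bounded independently of $n$. So the degree alone does not bound the exponents when $k$ and $\ell$ are unrestricted.
\end{Exam}

\subsection{Superlinear exponents and a proof of Theorem \ref{thm:superlinear}}

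The matrix $Z^p$ uses $p$ occurrences of $Z$ and contracts each of the $q$ eigenlines of $Z$ by a factor of order $p$. A vector sent through these lines one after another is multiplied by $(\det Z)^p$, which has order $qp$. The obstacle is that the eigenlines do not depend rationally on $Z$. We overcome it by treating all $q!$ orderings of the eigenvalues at once, through the splitting algebra of the characteristic polynomial. This multiplies the number of occurrences by $q!$. However, the factor $(\det Z)^p$ is the same for every ordering, so it can also be collected $q!$ times.

\begin{Prop}\label{prop:splitting}
Let $q\ge2$, $p\ge1$ and $w=q!$. There are $T,\bb,\cc$ as in Lemma \ref{lem:realization}, of size at most $3pw+q^{Cq}$, such that
\[
\cc\,(1-T)^{-1}\bb=z_{11}\,\gamma(Z)^w(\det Z)^{pw}
\]
near $Z=0$. Here $C$ is an absolute constant and $\gamma$ is a nonzero polynomial.
\end{Prop}

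\begin{proof}
Let $\sigma_1,\dots,\sigma_q$ be the elementary symmetric polynomials in $\xi_1,\dots,\xi_q$. The ring $\C[\xi_1,\dots,\xi_q]$ is a free module over $\C[\sigma_1,\dots,\sigma_q]$, with a basis consisting of the $w$ monomials $\prod_i\xi_i^{a_i}$, $0\le a_i<i$ \cite[Section II.G]{Art}. Take the matrix of multiplication by $\xi_i$ in this basis, and replace each $\sigma_j$ by the sum $\sigma_j(Z)$ of the principal $j\times j$ minors of $Z$. We obtain commuting $w\times w$ matrices $\Xi_1,\dots,\Xi_q$, polynomial in $Z$, such that
\begin{equation}\label{eq:symmetric}
\psi(\Xi_1,\dots,\Xi_q)=\psi(\text{eigenvalues of }Z)\,1_w\quad\text{for every symmetric polynomial }\psi .
\end{equation}

Let $e_1,\dots,e_q$ and $f_1,\dots,f_w$ be the standard bases of $\C^q$ and $\C^w$. Set
\[
\Pi_i=\prod_{j\ne i}(Z\otimes1_w-1_q\otimes\Xi_j),\qquad V_i=\Pi_i\,(e_1\otimes1_w),\qquad V_i'=(e_1^*\otimes1_w)\,\Pi_i .
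\]
By \eqref{eq:symmetric} and the Cayley--Hamilton theorem, the product of all $q$ commuting factors $Z\otimes1_w-1_q\otimes\Xi_j$ is zero. Consequently
\begin{equation}\label{eq:relations}
(Z\otimes1_w)V_i=V_i\,\Xi_i,\qquad V_i'V_j=0\quad(i\ne j),\qquad V_i'V_i=\gamma_i(\Xi_1,\dots,\Xi_q),
\end{equation}
where $\gamma_i(\xi)=e_1^*\prod_{j\ne i}(Z-\xi_j)^2\,e_1$. For fixed $Z$, the product $\gamma_1\cdots\gamma_q$ is symmetric in $\xi$. Its value at the eigenvalues of $Z$ is a polynomial $\gamma(Z)$. This polynomial is nonzero, because the cyclic permutation matrix has distinct eigenvalues and each of its spectral projections has $(1,1)$ entry $1/q$.

Put $\Theta_i=\gamma_i(\Xi_1,\dots,\Xi_q)\,\Xi_i^p$. By \eqref{eq:symmetric},
\begin{equation}\label{eq:scalar}
\Theta_q\cdots\Theta_1=g\,1_w,\qquad g:=\gamma(Z)(\det Z)^p .
\end{equation}
Let $J$ be the shift defined by $Jf_a=f_{a+1}$ for $a<w$ and $Jf_w=0$. Define
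\[
T=\Bigl(\sum_{i=1}^{q-1}V_{i+1}V_i'+V_1JV_q'\Bigr)(Z\otimes1_w)^p,\qquad
\bb=V_1f_1z_{11},\qquad \cc=f_w^*V_q'(Z\otimes1_w)^p .
\]
All three vanish at $Z=0$. By \eqref{eq:relations},
\[
TV_i=V_{i+1}\Theta_i,\quad \cc V_i=0\quad(i<q),\qquad TV_q=V_1J\Theta_q,\quad\cc V_q=f_w^*\Theta_q .
\]
Together with \eqref{eq:scalar}, this gives $T^qV_1=gV_1J$. Hence, for $a\ge0$ and $0\le i<q$,
\[
\cc\,T^{aq+i}\,\bb=z_{11}\,g^a\,\cc V_{i+1}\Theta_i\cdots\Theta_1J^af_1
=\begin{cases}z_{11}\,g^{a+1}f_w^*J^af_1,&i=q-1,\\0,&i<q-1.\end{cases}
\]
Only the term with $a=w-1$ and $i=q-1$ survives in the Neumann series. Thus $\cc(1-T)^{-1}\bb=z_{11}g^w$, as claimed.

We now estimate the sizes. Since $Z\otimes1_w=\sum_a(1_q\otimes f_a)Z(1_q\otimes f_a^*)$, the matrix $(Z\otimes1_w)^p$ has size at most $3pw$. It occurs at most once in each of $T,\bb,\cc$.

A basis monomial multiplied by $\xi_i$ has degree at most $q(q-1)/2+1\le q^2$. By homogeneity, each entry of $\Xi_i$ is therefore a linear combination of at most $(q^2+1)^q$ products, each of at most $q^2$ factors $\sigma_j(Z)$. Each $\sigma_j(Z)$ is a signed sum of at most $q!$ products of at most $q$ entries $e_a^*Ze_b$. So every entry of $\Xi_i$, viewed as a $1\times1$ matrix, has size $q^{O(q)}$. The matrix $1_q\otimes\Xi_i$ is the sum of its $(qw)^2$ entries, each placed between a constant column and a constant row, so it also has size $q^{O(q)}$. Apart from $(Z\otimes1_w)^p$, the expressions for $T,\bb,\cc$ involve $O(q^2)$ constants and matrices of size $q^{O(q)}$. This proves the bound.
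\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:superlinear}]
By Proposition \ref{prop:splitting} and Lemma \ref{lem:realization}, there is an absolute constant $C_1\ge1$ with the following property. For all $q\ge2$ and $p\ge1$, some Hermitian model with distinct limiting eigenvalues has a formula of length at most $C_1pw+q^{C_1q}$ and an exponent at least $qpw$. Given a large $D$, choose
\[
q=\Bigl\lfloor\frac{\log D}{2C_1\log\log D}\Bigr\rfloor,\qquad p=\Bigl\lfloor\frac{D}{2C_1w}\Bigr\rfloor .
\]
Then $w\le q^{C_1q}\le\sqrt D$, so $p\ge D/(4C_1w)$. The length is at most $D/2+\sqrt D\le D$, and the exponent is at least $qD/(4C_1)$.
\end{proof}

\subsection{The case $Q(A,UBU^*)$ and a proof of Theorem \ref{thm:degree}}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
A polynomial of degree at most $d$ in $x,y$ has the form $c+xQ_1+yQ_2$, with $Q_1,Q_2$ of degree at most $d-1$. By induction, it has a formula with at most $2^{d+1}-2$ letters. After the substitution \eqref{eq:embed} we have $D_x=D_y<2^{d+1}$, and Theorem \ref{thm:bound} gives the upper bound.

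For the lower bound, let $j=\lfloor(d-7)/6\rfloor\ge1$, $n=2^j$ and $r=2^{j+1}-1$. Index the basis of $\C^r$ by the words of length at most $j$ in the signs $\pm1$, viewed as the vertices of a binary tree with root $o$. Let $\hA$ be diagonal, with entry $2$ at $o$ and with the last sign of the word at every other vertex. Let $\hB=1_r$ and $Y=UBU^*$. Both $E$ and the projection $\Delta=e_oe_o^*=(A^3-A)/6$ are real polynomials in $A$ of degree at most $3$ without constant term.

Enumerate as $M_1,\dots,M_n$ the $n$ products
\[
A^{\alpha_j}Y\cdots A^{\alpha_1}Y\Delta,\qquad(\alpha_1,\dots,\alpha_j)\in\{1,2\}^j,
\]
and put
\[
X_N=E+\sum_{a+b=n}M_aM_b^*+\sum_{a+b=n+1}M_aYM_b^* ,
\]
where $1\le a,b\le n$. This is a self-adjoint polynomial on $A$ and $Y$ of degree at most $6j+7\le d$.

The $r\times r$ corner of $Y$ is $C=\hU\hU^*$. Hence $M_a=v_ae_o^*$, where $v_a=\hA^{\alpha_j}C\cdots\hA^{\alpha_1}Ce_o$. Put $V=(v_1,\dots,v_n)$ and $\theta=e_o^*Ce_o$. Then $X_N$ vanishes outside its $r\times r$ corner, and this corner is
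\[
1_r+VL(\theta)V^*,\qquad L(\theta)_{ab}=\mathbf 1_{a+b=n}+\theta\,\mathbf 1_{a+b=n+1}.
\]
We have $\det L(\theta)=\pm\theta^n$, and $L(0)$ has $n-1$ eigenvalues of modulus $1$. So the smallest singular value of $L(\theta)$ is $\theta^n(1+o(1))$ as $\theta\downarrow0$.

Next we show that $V$ has rank $n$ a.s. Regard $V$ as a polynomial function of $C$, and evaluate it at the matrix that sends each vertex to the sum of its children. Its columns become
\[
\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1^{\alpha_1}\cdots\epsilon_j^{\alpha_j}\,e_\epsilon .
\]
These are the $n$ characters of the group $\{\pm1\}^j$, so they are linearly independent. Thus some $n\times n$ minor of $V$ is a nonzero polynomial in $C$, and hence in $(Z,W)$ after substituting $C=ZW$. It is a.s.\ nonzero both at $C=\hU\hU^*$ and at $C=GG^*$.

Let $\Gamma=V^*V$. By homogeneity, $(N^{2j}\Gamma,N\theta)$ converges in law to a pair consisting of an a.s.\ positive definite matrix and an a.s.\ positive number. The nonzero eigenvalues of $VL(\theta)V^*$ are those of the Hermitian matrix $\Gamma^{1/2}L(\theta)\Gamma^{1/2}$. The smallest of their moduli, say $\rho$, satisfies
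\[
\lambda_{\min}(\Gamma)\,\theta^n(1+o(1))\le\rho\le\lambda_{\max}(\Gamma)\,\theta^n(1+o(1)).
\]
So $N^{n+2j}\rho$ and its reciprocal are tight. By Lemma \ref{lem:newton}, the number $2n+4j$ is an exponent at $\mu=1$. Finally, $2n=2^{j+1}\ge2^{d/6-1}$.
\end{proof}

\subsection{A fixed polynomial and a proof of Theorem \ref{thm:undecidable}}

We use Matiyasevich's theorem \cite{Mat}: no algorithm decides whether a given polynomial $\varphi\in\mathbb Z[t_1,\dots,t_n]$ has a zero in $\mathbb Z^n$. Integers are encoded by the standard representation theory of $\mathfrak{su}(2)$. If three Hermitian matrices satisfy
\begin{equation}\label{eq:su2}
[L,L']=2\mathrm iL'',\qquad[L',L'']=2\mathrm iL,\qquad[L'',L]=2\mathrm iL',
\end{equation}
then the eigenvalues of $L$ are integers, and every integer arises in this way.

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Given $\varphi$, let $k=3n$ and name the matrices $A_1,\dots,A_k$ as $L_i,L_i',L_i''$ for $1\le i\le n$. Consider the following finite list of polynomials $\psi$: the differences of the two sides of \eqref{eq:su2} for each $i$, the commutators $[L_i,L_j]$, and $\varphi(L_1,\dots,L_n)A_0$, with the factors of each monomial of $\varphi$ in any fixed order. None of them has a constant term. Put
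\[
R=\sum_\psi\psi^*\psi,\qquad S=\sum_{i=0}^kA_i^2,\qquad Q=A_0+SYRYS+SYSYSYS,
\]
where $Y$ stands for $UBU^*$. The model vanishes outside its $r\times r$ corner. Writing $R,S$ also for their corners, this corner is
\[
\hA_0+SCRCS+SCSCSCS,\qquad C=\hU\hB\hU^* .
\]
If $\hB=0$ there are no exponents, so assume that $\hB\ne0$.

A simple nonzero limit $\mu$ is a simple eigenvalue of $\hA_0$. Let $v$ be a unit eigenvector and put $u=Sv$. Then $u\ne0$, since $v^*Sv\ge\mu^2$. By first order perturbation theory, the eigenvalue near $\mu$ is
\[
\mu+u^*CRCu+u^*CSCSCu+O(\|\hU\|^8).
\]
The two middle terms are homogeneous in $(\hU,\hU^*)$ of degrees $4$ and $6$. Evaluate them at $\hU=\zeta\eta^*$, where $\eta$ is a unit eigenvector of $\hB$ with eigenvalue $\beta\ne0$. They become
\[
\beta^2|\zeta^*u|^2\,\zeta^*R\zeta\qquad\text{and}\qquad\beta^3|\zeta^*u|^2(\zeta^*S\zeta)^2 .
\]
For generic $\zeta$ the second is nonzero, and so is the first if $R\ne0$. Hence the exponent at $\mu$ is $4$ if $R\ne0$, and $6$ if $R=0$.

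Suppose that the exponent $6$ occurs. Then every $\psi$ vanishes. So the $L_i$ are commuting Hermitian matrices with integer eigenvalues, and $\varphi(L_1,\dots,L_n)v=0$. Therefore $\varphi$ has an integer zero.

Conversely, suppose that $\varphi(m_1,\dots,m_n)=0$ with $m_i\in\mathbb Z$. For each $i$ choose a solution of \eqref{eq:su2} in which $L$ has the eigenvalue $m_i$, and let these solutions act on the factors of a tensor product. Let $v$ be a unit vector with $L_iv=m_iv$ for all $i$, and take $\hA_0=vv^*$ and $\hB=1_r$. Then $R=0$, and the simple limit $1$ has exponent $6$.

An algorithm for the problem in the theorem would thus decide whether $\varphi$ has an integer zero.
\end{proof}

\end{document}
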